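# A Short Proof of the Regret Bound for Full-Feedback Meta-Persuasion

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender who plays many related persuasion games can use the earlier games to tune his learning algorithm for the later ones. Turna, Yorulmaz, and Başar (2026) showed that, under full feedback, this yields task-averaged regret $O(\sqrt{mV})$, up to a term that vanishes as the number of tasks $T$ grows. Here $m$ is the length of a task and $V$ is the empirical variance of the task optima. Their proof imports two regret theorems for the meta-learner. We give an elementary, self-contained proof for the same algorithm and parameters. The algorithm's step size is the mean of a density whose mode is explicit, and comparing the mean with the mode reduces the theorem to two simple sums. With $K$ receiver types, the resulting bound is $3\sqrt{mV}+6\sqrt{mK}\,T^{-1/4}$ for every $T$. We also show how to remove the factor $3$, and that a closed-form step size reduces the remainder to $3\sqrt{mK/T}$.

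## 1 Introduction

In *Bayesian persuasion* (Kamenica and Gentzkow, 2011), an informed sender steers a receiver by choosing what she learns about the state of nature. In *Online Bayesian Persuasion* (OBP), the sender does not know which type of receiver will arrive next, and must learn a signaling scheme over many rounds. If he faces a whole sequence of such problems, he can also learn where to start and how quickly to adapt.

Turna et al. (2026) set the goal of making the sender's average regret scale with the dissimilarity of his tasks. Their Theorem 3.2 attains this goal under full feedback, and it is the theorem we reprove. Their algorithm runs online gradient descent (OGD) in each task, starts from the average of the previous optima, and selects the step size by *exponentially weighted online optimization* (EWOO).

The existing analysis of this step size has several layers. It computes an exp-concavity constant for a regularized loss and applies the logarithmic regret theorem for EWOO, which rests on a potential argument and a volume estimate. It then transfers that guarantee to the unregularized loss and to comparators outside the interval of integration. Finally, it combines the result with a second regret theorem for the initialization and optimizes over the comparator. This raises a question:

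> *Can the guarantee be read directly from the step sizes that the algorithm uses?*

It can. The EWOO density peaks at a regularized root mean square of the past initialization errors. Its mean is at least half of this value, because the density increases up to its peak. One integration by parts bounds the mean from above. Inserting these two estimates into the OGD bound proves the theorem, with no exp-concavity, no regret theorem for EWOO, and no comparator step size.

### 1.1 Related Work

OBP was introduced by Castiglioni et al. (2020), and Bernasconi et al. (2023) developed the reduction to online linear optimization in the loss space. Turna et al. (2026) added meta-learning. They also treat bandit feedback and Markov persuasion processes, using different algorithms that we do not consider.

The closest earlier analysis is that of Khodak et al. (2019), who introduced $\epsilon$-EWOO and analyzed it through the theorem of Hazan et al. (2007). Turna et al. invoke Corollary C.2 of Khodak et al. (2019) for the step size and Lemma A.1 of Balcan et al. (2022) for the initialization. Khodak et al. (2023) also analyze EWOO through exp-concavity, and we know of no earlier proof of this guarantee that avoids it. As a separate algorithm, Khodak et al. (2019) study a regularized root-mean-square step size, with cumulative meta-regret $\widetilde O(T^{3/5})$, and they note that such rules resemble AdaGrad. Denevi et al. (2020) and Meunier and Alquier (2021) obtain related guarantees for other meta-learners.

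Our individual tools are classical, and we prove each one where it is used. The OGD inequality is due to Zinkevich (2003), and the variance identity to Welford (1962). Square-root telescoping is standard for adaptive learning rates (Auer et al., 2002). The second estimate in Lemma A.1 is a one-dimensional form of the concentration of a strongly log-concave density about its mode (see, e.g., Durmus and Moulines, 2019). Lemma A.3, needed only for the refinements, is an instance of the be-the-leader inequality (Kalai and Vempala, 2005). Our contribution is to replace the regret analysis of $\epsilon$-EWOO by a pointwise estimate of its output.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1_k$ for the $k$-th unit vector of $\mathbb R^K$, and $\Pi_Z$ for projection onto a compact convex set $Z$. Tasks are indexed by $t\in[T]$ and rounds by $i\in[m]$.

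### 2.1 Online Bayesian Persuasion

Task $t$ has $K$ receiver types and a polytope $\mathcal P^t$ of direct and persuasive signaling schemes. In round $i$, the sender commits to $\phi_i^t\in\mathcal P^t$ and meets a receiver of type $k_i^t\in[K]$. He obtains expected utility $u^t(\phi_i^t,k_i^t)\in[0,1]$, which is linear in the scheme, and then observes $k_i^t$. The tasks and types are arbitrary but fixed in advance.

Define the loss vector and the loss space by
$$
\nu^t(\phi)=\big(1-u^t(\phi,k)\big)_{k\in[K]},\qquad Z^t=\operatorname{conv}\nu^t(\mathcal P^t)\subseteq[0,1]^K .
$$
Using $-u^t$ as the loss merely translates the cube. Each $z\in Z^t$ is a convex combination of loss vectors, so the sender can *implement* $z$ by drawing a scheme $\phi$ with $\mathbb E[\nu^t(\phi)]=z$. The Carathéodory oracle of Turna et al. (2026) is one way to do so. The expected loss against type $k$ is then $\langle\mathbf 1_k,z\rangle$.

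### 2.2 Meta-Learning Across Repeated Games

Fix a minimizer $z^{*t}$ of $\sum_i\langle\mathbf 1_{k_i^t},z\rangle$ over $Z^t$. By linearity, its loss equals that of the best fixed scheme for task $t$. If the sender implements the points $z_i^t$, his *task-averaged regret* is
$$
R_m^T=\frac1T\sum_{t=1}^T\sum_{i=1}^m\langle\mathbf 1_{k_i^t},\,z_i^t-z^{*t}\rangle .
$$
Let $c^1\in[0,1]^K$ be arbitrary. Define the running means, the initialization errors, and the empirical variance by
$$
c^{t+1}=\frac1t\sum_{j\le t}z^{*j},\qquad d_t=\|z^{*t}-c^t\|,\qquad V=\frac1T\sum_{t=1}^T\|z^{*t}-c^{T+1}\|^2 .
$$
All these points lie in the unit cube, so $d_t^2\le K$ and $V\le K$.

## 3 Meta-Learning for Online Bayesian Persuasion

### 3.1 Full Feedback Setting

The parameters of Turna et al. (2026) are
$$
A=\sqrt{K/m},\qquad \rho=T^{-1/4},\qquad \epsilon=\rho A,\qquad \beta_0=\frac4{mA}\min\Big\{\frac{\epsilon^2}{A^2},1\Big\}=\frac{4\rho^2}{mA}.
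$$

**Algorithm 1** (Full-feedback Meta-Persuasion). Given $\beta>0$, let $I=[\epsilon,\sqrt{A^2+\epsilon^2}]$ and choose any $\eta^1\in I$. For each task $t=1,\dots,T$:

1. Set $z_1^t=\Pi_{Z^t}(c^t)$.
2. For $i=1,\dots,m$, implement $z_i^t$, observe $k_i^t$, and set $z_{i+1}^t=\Pi_{Z^t}(z_i^t-\eta^t\mathbf 1_{k_i^t})$.
3. Compute $z^{*t}$, $d_t$, and $c^{t+1}$.
4. With $\tilde U^j(\eta)=\frac m2\Big(\frac{d_j^2/m+\epsilon^2}{\eta}+\eta\Big)$, set
$$
\eta^{t+1}=\frac{\int_I\eta\,\exp\big(-\beta\sum_{j\le t}\tilde U^j(\eta)\big)\,d\eta}{\int_I\exp\big(-\beta\sum_{j\le t}\tilde U^j(\eta)\big)\,d\eta}.
$$

Algorithm 4 of Turna et al. is the case in which $\beta=\beta_0$, the tasks share one loss space, and $c^1$ is its point of least norm. The projection in Step 1 then has no effect. We include it so that priors and utilities may vary across tasks.

**Theorem 3.1.** *For all $m,K,T\ge1$ and every $\beta\ge\beta_0$, Algorithm 1 satisfies*
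$$
R_m^T\le3\sqrt{mV}+6\sqrt{mK}\,T^{-1/4}.
$$

The complete proof is in Appendix A.1. Since $\sqrt{mK}=mA$, taking $\beta=\beta_0$ gives
$$
R_m^T=O(\sqrt{mV})+o_T(\operatorname{poly}(m,A)).
$$
This is Theorem 3.2 of Turna et al. (2026), in the precise form stated in their appendix.

The bound has no logarithmic factors, and it recovers the single-task rate $O(\sqrt{mK})$ for every $T$. It also holds for arbitrarily large $\beta$, whereas the exp-concavity argument needs an upper bound on $\beta$. When $V>0$, the inequality $2\sqrt K\,T^{-1/4}\le\sqrt V+K/\sqrt{VT}$ turns it into
$$
R_m^T\le6\sqrt{mV}+3K\sqrt{m/(VT)},
$$
which has the $T^{-1/2}$ form found in Khodak et al. (2019, Theorem 3.2).

### 3.2 Refinements

The next two results are not needed for Theorem 3.1 and are proved in Appendix A.2. The first shows that the direct approach can also match the leading constant implicit in the earlier proof.

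**Proposition 3.1.** *Under the assumptions of Theorem 3.1,*
$$
R_m^T\le\sqrt{mV}+6\sqrt{mK}\,T^{-1/4}.
$$

For $V$ bounded away from zero, the earlier proof gives leading constant $1$ together with a remainder $\widetilde O(T^{-1/2})$. That combination is not part of the theorem's statement, and we do not recover it for EWOO. However, our analysis suggests a simpler step size that achieves it for every $V$, without integrals or knowledge of $T$.

**Proposition 3.2.** *If the step sizes in Algorithm 1 are replaced by $\eta^t=\sqrt{\big(K+\sum_{j<t}d_j^2\big)/(mt)}$, then for every $T\ge 1$,*
$$
R_m^T\le\sqrt{mV}+3\sqrt{mK/T}.
$$

## 4 Conclusion

The full-feedback guarantee for meta-persuasion holds because the EWOO step size tracks the root mean square of the past initialization errors. Proving this directly gives explicit constants, allows a larger range of $\beta$, and leads to a closed-form rule with a smaller worst-case remainder. It would be interesting to know whether a similar rule can replace the hyperparameter grid used under bandit feedback, where a boundary offset must be learned as well.

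## Appendix A: Online Bayesian Persuasion

### A.1 Proofs for the Full Feedback Setting

Two short lemmas precede the proof of Theorem 3.1. The first locates the step size, and the second relates the initialization errors to $V$.

**Lemma A.1.** *Let $0<\ell<b$, $s\in[\ell,b]$, and $\gamma>0$. If $X$ has density $p(x)\propto\exp\big(-\gamma(x+s^2/x)\big)$ on $[\ell,b]$, then*
$$
\mathbb EX\ge s/2\qquad\text{and}\qquad|\mathbb EX-s|\le\sqrt{b/\gamma}.
$$

*Proof.* On $[\ell,b]$ we have $p'(x)=-\gamma(1-s^2/x^2)\,p(x)$. Hence $p$, extended by zero, is nondecreasing on $[0,s]$, and
$$
\mathbb EX-\tfrac s2\ \ge\ \int_0^s(x-\tfrac s2)\,p(x)\,dx\ \ge\ p(\tfrac s2)\int_0^s(x-\tfrac s2)\,dx=0 .
$$
Next, integrating the derivative of $(x-s)p(x)$ gives
$$
0\le\Big[(x-s)p(x)\Big]_\ell^b=1-\gamma\,\mathbb E\Big[(X-s)^2\,\frac{X+s}{X^2}\Big]\le1-\frac\gamma b\,\mathbb E\big[(X-s)^2\big].
$$
The second claim follows because $(\mathbb EX-s)^2\le\mathbb E[(X-s)^2]$. ∎

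**Lemma A.2** (Welford's identity). $\ \sum_{t=1}^Td_t^2=TV+\sum_{t=1}^Td_t^2/t$.

*Proof.* Let $M_t=\sum_{j\le t}\|z^{*j}-c^{t+1}\|^2$, so that $M_0=0$ and $M_T=TV$. Expanding about the mean $c^{t+1}$ and using $c^{t+1}-c^t=(z^{*t}-c^t)/t$, we get
$$
M_{t-1}+d_t^2=\sum_{j\le t}\|z^{*j}-c^t\|^2=M_t+t\|c^{t+1}-c^t\|^2=M_t+d_t^2/t .
$$
Now sum over $t$. ∎

**Theorem 3.1** (restated). *For every $\beta\ge\beta_0$, Algorithm 1 satisfies $R_m^T\le3\sqrt{mV}+6\rho\sqrt{mK}$.*

*Proof.* Normalize by setting
$$
x_t=\eta^t/A,\qquad a_t=d_t^2/K\in[0,1],\qquad S_t=a_1+\dots+a_t,\qquad S_0=0 .
$$
We will use $\sqrt T/\rho=\rho T$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$.

*Step 1: the regret within a task.* Projection onto $Z^t$ does not increase the distance to $z^{*t}$. Therefore $\|z_1^t-z^{*t}\|\le d_t$ and
$$
2\eta^t\langle\mathbf 1_{k_i^t},z_i^t-z^{*t}\rangle\le\|z_i^t-z^{*t}\|^2-\|z_{i+1}^t-z^{*t}\|^2+(\eta^t)^2 .
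$$
Summing over $i$ bounds the regret of task $t$ by $d_t^2/(2\eta^t)+m\eta^t/2$. Hence
$$
R_m^T\le\frac{\sqrt{mK}}{2T}\sum_{t=1}^T\Big(\frac{a_t}{x_t}+x_t\Big).\tag{1}
$$

*Step 2: the step sizes.* For $t\ge1$, put $s_t=\sqrt{S_t/t+\rho^2}$. Then
$$
\beta\sum_{j\le t}\tilde U^j(Ax)=\gamma_t\Big(x+\frac{s_t^2}x\Big),\qquad\text{where }\gamma_t=\frac{\beta mAt}2\ge2\rho^2t .
$$
Thus $x_{t+1}$ is the mean in Lemma A.1, with $\ell=\rho$, $b=\sqrt{1+\rho^2}\le2$, and $s=s_t\in[\ell,b]$. It follows that
$$
x_{t+1}\ge\frac{s_t}2,\qquad|x_{t+1}-s_t|\le\frac1{\rho\sqrt t}.\tag{2}
$$

*Step 3: the two sums.* Since $\rho^2\ge1/T$, we have $s_{t-1}^2\ge(S_{t-1}+1)/T\ge S_t/T$ for $t\ge2$, and also $x_1^2\ge\rho^2\ge S_1/T$. By (2), $\sqrt{S_t}\le2\sqrt T\,x_t$ for every $t\in[T]$. Together with $a_t=S_t-S_{t-1}\le2\sqrt{S_t}\,(\sqrt{S_t}-\sqrt{S_{t-1}})$, this gives
$$
\sum_{t=1}^T\frac{a_t}{x_t}\le4\sqrt T\sum_{t=1}^T\big(\sqrt{S_t}-\sqrt{S_{t-1}}\big)=4\sqrt{TS_T}.
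$$
For the other sum, (2) gives $x_{t+1}\le\rho+(\sqrt{S_T}+1/\rho)/\sqrt t$. Since also $x_1\le\rho+1/\rho$,
$$
\sum_{t=1}^Tx_t\le\rho T+2\sqrt T\,\big(\sqrt{S_T}+1/\rho\big)=2\sqrt{TS_T}+3\rho T .
$$
Substituting both sums into (1) yields $R_m^T\le3\sqrt{mKS_T/T}+\frac32\rho\sqrt{mK}$.

Finally, $\sum_{t\le T}1/t\le2\sqrt T$, so Lemma A.2 gives $KS_T\le TV+2K\sqrt T$. Hence
$$
\sqrt{mKS_T/T}\le\sqrt{mV}+\sqrt2\,\rho\sqrt{mK}.\tag{3}
$$
The theorem follows because $3\sqrt2+\frac32<6$. ∎

### A.2 Proofs for the Refinements

We keep the notation above and set $r_t=\sqrt{S_t/t}$, with $r_0=0$. If $r_t=0$, then $a_t=0$, and we read $a_t/r_t$ as $0$.

**Lemma A.3.** $\ \sum_{t=1}^T(a_t/r_t+r_t)\le2Tr_T$.

*Proof.* If $r_t>0$, then $a_t=tr_t^2-(t-1)r_{t-1}^2$ and $r_{t-1}^2/r_t\ge2r_{t-1}-r_t$ give
$$
a_t/r_t+r_t\le2tr_t-2(t-1)r_{t-1}.
$$
If $r_t=0$, both sides vanish. Now sum over $t$. ∎

*Proof of Proposition 3.1.* Fix $t\ge1$, and write $s=s_t$, $x=x_{t+1}$, and $h=\min\{s,\frac12\}$. Let $p$ be the density from Step 2 whose mean is $x$, extended by zero.

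We claim that $p(h+u)\ge p(h-u)$ for all $u\ge0$. If $h-u<\rho$, the right side is zero. Otherwise both points lie in $[\rho,1]$, and $g(y)=y+s^2/y$ satisfies
$$
g(h-u)-g(h+u)=2u\Big(\frac{s^2}{h^2-u^2}-1\Big)\ge0 .
$$
This proves the claim, so $x\ge h$. Consequently, either $x\ge s$ or $\frac12\le x<s$. In both cases, for $a\in[0,1]$,
$$
\Big(\frac ax+x\Big)-\Big(\frac as+s\Big)=(x-s)\Big(1-\frac a{xs}\Big)\le3|x-s|\le\frac3{\rho\sqrt t},
$$
where the last step is (2). For the first task, set $s_0=\rho$. Then $\rho\le x_1\le\rho+1$ gives $a_1/x_1+x_1\le a_1/s_0+s_0+3/\rho$. Summing,
$$
\sum_{t=1}^T\Big(\frac{a_t}{x_t}+x_t\Big)\le\sum_{t=1}^T\Big(\frac{a_t}{s_{t-1}}+s_{t-1}\Big)+6\rho T .\tag{4}
$$

If $t\ge\sqrt T$, then $r_t^2\le r_{t-1}^2+1/t\le s_{t-1}^2$, so $a_t/s_{t-1}\le a_t/r_t$. Fewer than $\sqrt T$ indices remain, and each has $a_t/s_{t-1}\le1/\rho$. Also, $s_{t-1}\le r_{t-1}+\rho$ for every $t$. By Lemma A.3, the right side of (4) is therefore at most
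$$
\sum_{t=1}^T\Big(\frac{a_t}{r_t}+r_t\Big)+8\rho T\le2Tr_T+8\rho T .
$$
Now (1) and (3) give $R_m^T\le\sqrt{mV}+(4+\sqrt2)\rho\sqrt{mK}$. ∎

*Proof of Proposition 3.2.* Inequality (1) holds for any positive step sizes. Here $x_t=\sqrt{(1+S_{t-1})/t}$, so $r_t\le x_t\le r_t+1/\sqrt t$. By (1) and Lemma A.3,
$$
R_m^T\le\frac{\sqrt{mK}}{2T}\big(2Tr_T+2\sqrt T\big)=\sqrt{mK/T}\,\big(\sqrt{S_T}+1\big).
$$
Since $a_t^2\le a_t$ and $\sum_tt^{-2}\le2$, the Cauchy–Schwarz inequality gives $\sum_ta_t/t\le\sqrt{2S_T}$. Lemma A.2 then yields $S_T\le TV/K+\sqrt{2S_T}$, and hence $\sqrt{S_T}\le\sqrt{TV/K}+\sqrt2$. Therefore $R_m^T\le\sqrt{mV}+(1+\sqrt2)\sqrt{mK/T}$. ∎
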